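\documentclass[10pt,letterpaper]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\mT}{\mathcal T}
\newcommand{\mR}{\mathcal R}
\newcommand{\RR}{\mathrm{RidgelessReLU}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\title[A Runge Phenomenon for Ridgeless ReLU Networks]{Ridgeless Interpolation with Shallow ReLU Networks Beyond $1D$ has a Runge Phenomenon and Provably Diverges on Lipschitz Functions}
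\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study one layer ReLU networks that fit noiseless data on a grid of spacing $1/m$ in $[0,1]^d$ with the smallest possible $\ell_2$-norm of the neuron weights. For $d=1$, Hanin proved that these ridgeless interpolants recover Lipschitz functions with the optimal uniform error $O(1/m)$. We prove that for every $d\geq 2$ they can diverge, and we determine the sharp exponents. On functions of smoothness $0<s<(d+3)/2$, the worst-case error is $m^{(d+1)/2-s+o(1)}$ in $L^\infty$ and $m^{(d-1)/2-s+o(1)}$ in $L^1$. The lower bounds hold for every minimizer. In particular, the ridgeless interpolants of a generic continuously differentiable function are unbounded as the grid is refined, and for $d\geq 4$ so is their mean absolute error. The proofs show that norm minimization itself inserts large components that vanish at all the datapoints.
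\end{abstract}

\maketitle

\section{Introduction}
A network with more parameters than training examples can fit its data in many ways. A common explanation for why the fit found in practice predicts well is that training favors small weights \cite{NTS}. The mildest test of this explanation is one in which nothing else can go wrong: the labels carry no noise, the target is Lipschitz, the inputs form a uniform grid in a fixed dimension, and the norm of the weights is minimized exactly. Nearest neighbor prediction and piecewise linear interpolation both pass this test.

For one layer ReLU networks, the smallest weight norm needed to represent a function is a total variation seminorm \cite{SESS,OWSS,PN}. In one dimension its minimizers under interpolation constraints are completely understood \cite{DDUF,Han}. They depend on the data only locally, and Hanin \cite{Han} deduced that they pass the test at the optimal rate. In higher dimensions, convergence theorems for such interpolants \cite{PPW,LSZ} assume that the target is itself an infinitely wide network of finite norm, which a typical Lipschitz function is not. In this article we show that the test is failed in every dimension $d\geq2$. Our main contributions are:
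\begin{enumerate}
\item We find, up to a factor $m^{o(1)}$, how large a minimum norm interpolant of labels in $[-1,1]$ can be on a grid of spacing $1/m$. Its maximum can be $m^{(d+1)/2}$ and its mean absolute value can be $m^{(d-1)/2}$. See Theorem \ref{T:main}.
\item We deduce the sharp worst-case generalization error on H\"older classes in $L^\infty$ and $L^1$. The critical smoothness for convergence is $(d+1)/2$ and $(d-1)/2$, respectively. See Corollary \ref{C:rates}.
\item Below these thresholds, divergence occurs for a single target, and in fact for a generic one (Corollary \ref{C:generic}). This is an analogue of Runge's phenomenon for polynomial interpolation at equally spaced points \cite{Run}.
\end{enumerate}

\subsection{Setup and Informal Statement of Results}
As in \cite{Han}, we consider networks of arbitrary finite width with a linear unit,
\[
z(x;\theta)=a\cdot x+b+\sum_j W_j^{(2)}\big[W_j^{(1)}\cdot x+b_j\big]_+,\qquad x\in\R^d,\quad [t]_+=\max\{0,t\},
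\]
and we measure their size by the weight decay penalty
\[
C(\theta)=\frac12\sum_j\Big(|W_j^{(1)}|^2+|W_j^{(2)}|^2\Big).
\]
The inputs form the grid $X_m=\{0,1/m,\ldots,1\}^d$. Given labels $y:X_m\to\R$, let $C_*(y)$ be the least penalty of a network that fits them, and set
\[
\RR_\delta(y):=\big\{z(\cdot\,;\theta)~\big|~z=y\text{ on }X_m,\quad C(\theta)\leq(1+\delta)C_*(y)\big\}.
\]
The elements of $\RR(y):=\RR_0(y)$ are the ridgeless ReLU interpolants. There may be many of them, and our results apply to all of them.

\begin{theorem}[Informal Statement of Theorem \ref{T:main} and Corollary \ref{C:rates}]
Let $d\geq2$ and let the labels be exact values of a $1$-Lipschitz function. In the worst case over this function, and up to factors $m^{o(1)}$, ridgeless ReLU interpolants have:
\begin{itemize}
\item Maximal error $m^{(d-1)/2}$, which tends to infinity for every $d\geq2$.
\item Mean absolute error $m^{(d-3)/2}$, which tends to infinity for every $d\geq4$.
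\end{itemize}
\end{theorem}

By universal approximation, some ReLU network fits the same data with uniform error $O(1/m)$. The failure is therefore caused by minimizing the norm.

\subsection{Statement of Results and Relation to Prior Work}
All $L^p$ norms in this section are taken over $[0,1]^d$. We write $A\lesssim B$ for $A\leq CB$ with $C$ independent of $m$.

\begin{theorem}\label{T:main}
Let $d\geq2$.
\begin{enumerate}
\item If $\max|y|\leq1$, then every $z\in\RR_1(y)$ satisfies
\[
\norm{z}_{L^p}\leq C_d\,m^{\frac{d+1}2-\frac1p},\qquad 1\leq p\leq\infty.
\]
\item For every $\varepsilon>0$ there is a $\delta>0$ such that the following hold for all large $m$.
\begin{itemize}
\item[(2a)] There are labels with $\max|y|\leq1$ for which every $z\in\RR_\delta(y)$ satisfies
\[
\norm{z}_{L^p}\geq m^{\frac{d+1}2-\frac dp-\varepsilon},\qquad 1\leq p\leq\infty.
\]
\item[(2b)] There are labels with $\max|y|\leq1$ for which every $z\in\RR_\delta(y)$ satisfies
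\[
\norm{z}_{L^1}\geq m^{\frac{d-1}2-\varepsilon}.
\]
\end{itemize}
\end{enumerate}
\end{theorem}

The proof is in \S\ref{S:pf}. Part (1) follows quickly from known estimates, and the substance of the theorem is that (1) is sharp at $p=1$ and $p=\infty$. It is easy to find networks of moderate penalty that vanish on the grid and are large elsewhere. The difficulty is that adding such a network to an interpolant seems only to waste norm. We force every minimizer to contain one, as follows.
\begin{enumerate}
\item[\underline{Step 1}] \textbf{Separate the mean from the median.} The penalty of a ridge function is the $L^1$ norm of its curvature. If the curvature oscillates rapidly with mean zero but nonzero median, then adding a slowly varying component lowers this norm. The slow component is much larger than the original function, since integrating twice damps the oscillation.
\item[\underline{Step 2}] \textbf{Hide the slow components.} We do this in many directions at once and arrange for the slow components to cancel on the grid. For (2a) they sum to a spike. For (2b) they are plane waves, which cancel along a tree of aliased frequencies.
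\item[\underline{Step 3}] \textbf{Certify.} We build a nearly optimal solution of the dual problem. It shows that every interpolant lacking the hidden component has a larger penalty.
\end{enumerate}

To state the consequences for generalization, let $\Lip(s)$ be the H\"older space of functions on $[0,1]^d$ whose derivatives of order $\lceil s\rceil-1$ are H\"older with exponent $s+1-\lceil s\rceil$. Thus $\Lip(1)$ is the space of Lipschitz functions. Put
\[
s_\infty=\frac{d+1}2,\qquad s_1=\frac{d-1}2.
\]

\begin{corollary}[Sharp generalization error]\label{C:rates}
Let $d\geq2$, $p\in\{1,\infty\}$ and $0<s<(d+3)/2$. Then
\[
\sup_{\norm{f_*}_{\Lip(s)}\leq1}\ \inf_{z\in\RR(f_*|_{X_m})}\norm{z-f_*}_{L^p}=m^{s_p-s+o(1)},
\]
and the same holds with the infimum replaced by a supremum.
\end{corollary}
\begin{proof}
Fix a smooth $\varphi$ supported in $|x|\leq1/3$ with $\varphi(0)=1$, and put
\[
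S_my=\sum_{x\in X_m}y(x)\varphi(m(\cdot-x)).
\]
If $\max|y|\leq1$, then $f_*=cm^{-s}S_my$ lies in the unit ball of $\Lip(s)$ for a small constant $c$. Ridgeless interpolants scale with the labels, so Theorem \ref{T:main}(2) gives the lower bound.

For the upper bound, extend $f_*$ to a compactly supported function on $\R^d$ of comparable norm. Its Littlewood--Paley piece at frequency $2^j$ is $O(2^{-js})$ in both $L^2$ and $L^\infty$. The sum $f$ of the pieces with $2^j\leq m$ therefore satisfies $\norm{f_*-f}_\infty\lesssim m^{-s}$ and $\norm{f}_{H^{(d+3)/2}}\lesssim m^{(d+3)/2-s}$. Applying \eqref{E:cost} and Proposition \ref{P:upper}(a), (b) below to $f+S_m((f_*-f)|_{X_m})$ gives $C_*(f_*|_{X_m})\lesssim m^{(d+3)/2-s}$. Multilinear interpolation recovers $f_*$ with error $O(m^{-\min\{s,2\}})$. Hence Proposition \ref{P:upper}(c) gives
\[
\norm{z-f_*}_{L^p}\lesssim m^{s_p-s}+m^{-\min\{s,2\}}\lesssim m^{s_p-s}.\qedhere
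\]
\end{proof}

\begin{corollary}[Generic divergence]\label{C:generic}
Let $d\geq2$, $p\in\{1,\infty\}$ and $0<s<s_p$. For a residual set of $f_*$ in the closure of the smooth functions in $\Lip(s)$,
\[
\limsup_{m\to\infty}\ \inf_{z\in\RR(f_*|_{X_m})}\norm{z-f_*}_{L^p}=\infty.
\]
In particular, this holds for a generic $f_*\in C^1([0,1]^d)$ with $p=\infty$ if $d\geq2$, and with $p=1$ if $d\geq4$.
\end{corollary}
\begin{proof}
The previous proof provides $\delta>0$ and smooth functions $f_m$ in the unit ball of $\Lip(s)$, with labels $y_m$, such that the $L^p$ norms of all elements of $\RR_\delta(y_m)$ tend to infinity. By Proposition \ref{P:upper}(c), $C_*(y_m)\to\infty$.

Fix a smooth $f$ and $t>0$. Every $f_*$ in a small enough neighborhood of $f+tf_m$ has labels $ty_m+y'$ with $\max|y'|\leq A$ and $C_*(y')\leq A$, where $A$ depends only on $f$. Let $z$ and $z'$ be ridgeless interpolants of $ty_m+y'$ and of $y'$. Then $\norm{z'}_\infty\lesssim A$, and $z-z'$ fits $ty_m$ with penalty at most $C_*(ty_m)+2A$. For large $m$ this puts $z-z'$ in $\RR_\delta(ty_m)$, so $\norm{z}_{L^p}\to\infty$. Thus, for each $j$, the set of $f_*$ with $\inf_z\norm{z}_{L^p}>j$ for some $m\geq j$ contains a dense open set. Baire's theorem completes the proof.
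\end{proof}

For comparison, when $d=1$ every ridgeless interpolant of an $L$-Lipschitz function has uniform error at most $2L/m$ \cite{Han}. Hanin observes that this guarantee survives, up to a logarithm, when the inputs are random. Our spike construction also extends to random inputs, although with an exponent that we do not claim to be sharp.

\begin{proposition}\label{P:random}
Let $d\geq3$ and $0<c<\frac1d\big(\frac d2-1-\frac1{d+3}\big)$. Draw $n$ inputs independently and uniformly from $[0,1]^d$. With probability tending to one, there is a $1$-Lipschitz $f_*$, depending on the inputs, all of whose ridgeless interpolants satisfy $\norm{z-f_*}_{L^\infty}\geq n^c$.
\end{proposition}

The closest positive results concern targets of finite norm. Park, Pelakh and Wojtowytsch \cite{PPW} prove convergence under vanishing weight decay. Li, Shi and Zhou \cite{LSZ} obtain sharp $L^2$ rates for minimum norm interpolation in a weighted variation space. Their lower bound uses targets that vanish on the data, for which the interpolant is zero, whereas in ours the target is small and the interpolant is large. Networks with a suitably constrained norm, which do not interpolate, are known to learn H\"older functions from random samples \cite{Bac,YZ}.

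On the negative side, Joshi, Vardi and Srebro \cite{JVS} show that ridgeless interpolants in one dimension can have large spikes when the labels are noisy. Ardeshir, Hsu and Sanford \cite{AHS} show that they need suboptimally many samples to learn parities as $d$ grows, and that spreading a function over many directions can lower its penalty. To our knowledge, divergence on noiseless data in a fixed dimension has not been shown before. Dual certificates are a standard tool for total variation problems \cite{CF,dDB,LSZ}, and aliasing is used to study minimum norm linear regression in \cite{MVSS}.

We leave open the exact exponent for $1<p<\infty$, and whether convergence holds at $s=s_p$. The mean squared error, in particular, diverges whenever the mean absolute error does, but we do not know its precise rate. We also make no claim about which interpolants are found by gradient descent.

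\section{Proof of Theorem \ref{T:main}}\label{S:pf}
We begin with the upper bound (Proposition \ref{P:upper}) and with two lemmas used in both lower bounds. We then prove (2a) in \S\ref{S:spike}, where the main step is Proposition \ref{P:spike}, and (2b) in \S\ref{S:tree}, where the main steps are Propositions \ref{P:freq} and \ref{P:tree}. These two subsections are independent, and notation introduced in either one is local to it.

We write $\e(t)=e^{2\pi it}$ and $\hat f(\xi)=\int f(x)\e(-\xi\cdot x)dx$. It suffices to prove (2) for small $\varepsilon$ and with $O(\varepsilon)$ in place of $\varepsilon$. Constants in exponents depend only on $d$. In the lower bounds, other constants may depend on $d$ and $\varepsilon$. A quantity is \emph{negligible} if it is $O(m^{-A})$ for every $A$.

\subsection{The Upper Bound and Two Lemmas}
Let $\sigma_{\omega,t}(x)=[\omega\cdot x-t]_+$ for $|\omega|=1$. For a function $F$ on a cube $\Omega$, let $V(F)$ be the infimum of the total variations of compactly supported signed measures $\mu$ such that $F-\int\sigma_{\omega,t}\,d\mu$ is affine on $\Omega$. We use the standard facts (cf.\ \cite{NTS,SESS,PN})
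\begin{equation}\label{E:cost}
V(z(\cdot\,;\theta))\leq\sum_j|W_j^{(1)}||W_j^{(2)}|\leq C(\theta),\qquad C_*(F|_{X_m})\leq V(F).
\end{equation}
For the last inequality, note that only neurons whose hyperplanes meet $\Omega$ matter, and that their restrictions to a finite set form a compact subset of a Euclidean space. Carath\'eodory's theorem replaces $\mu$ by a finite sum with the same values on $X_m$ and no larger variation, and we then balance the two weights of each neuron. The same argument shows that $C_*$ is attained. Finally, Taylor's formula gives
\begin{equation}\label{E:ridge}
G(\xi\cdot x)=\text{affine}+\int G''(t)[\xi\cdot x-t]_+dt,\qquad V(G(\xi\cdot x))\leq|\xi|\int|G''(t)|dt,
\end{equation}
where the integrals run over the range of $\xi\cdot x$ on $\Omega$.

Part (a) of the next result is known \cite{MSX} (see also \cite{Bac}), and we include its short proof.

\begin{proposition}\label{P:upper}
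Let $\Omega=[0,1]^d$ and let $I_m$ be multilinear interpolation on $X_m$. Then
\begin{itemize}
\item[(a)] $V(G)\lesssim\norm{G}_{H^{(d+3)/2}(\R^d)}$ for every Schwartz function $G$;
\item[(b)] $V(S_my)\lesssim m^{3/2}\norm{y}_{\ell_2}$ for all labels $y$;
\item[(c)] $\norm{z-I_mz}_{L^p}\lesssim m^{-1-1/p}C(\theta)$ for every network $z=z(\cdot\,;\theta)$.
\end{itemize}
\end{proposition}
\begin{proof}
Fourier inversion in polar coordinates gives $G(x)=\frac12\int_{|\omega|=1}G_\omega(\omega\cdot x)d\omega$, where $\hat G_\omega(s)=|s|^{d-1}\hat G(s\omega)$. By \eqref{E:ridge}, Cauchy--Schwarz and Plancherel,
\[
V(G)^2\lesssim\iint|s|^{2d+2}|\hat G(s\omega)|^2ds\,d\omega=2\int|\xi|^{d+3}|\hat G(\xi)|^2d\xi.
\]
This is (a). The bumps in $S_my$ have disjoint supports, so $\norm{S_my}_{H^k}\lesssim m^{k-d/2}\norm{y}_{\ell_2}$ for integer $k$, and by interpolation for all $k\geq0$. This gives (b). For (c), the function $\sigma_{\omega,t}-I_m\sigma_{\omega,t}$ is $O(1/m)$ and vanishes outside a slab of width $O(1/m)$. Now sum over neurons.
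\end{proof}

If $\max|y|\leq1$, then (b) gives $C_*(y)\lesssim m^{(d+3)/2}$. Since $|I_mz|\leq1$ for any interpolant $z$, part (1) of Theorem \ref{T:main} follows from (c).

From now on we dilate space by $m$, so that $\Omega=[0,m]^d$ and the inputs are $X=\Omega\cap\Z^d$. This divides all optimal penalties by $m$ and preserves $\RR_\delta$. For a signed measure $\Gamma$ on $\Omega$ that annihilates affine functions, put
\[
\norm{\Gamma}_*=\sup_{\omega,t}|\ip{\Gamma,\sigma_{\omega,t}}|,\qquad\text{so that}\qquad|\ip{\Gamma,F}|\leq\norm{\Gamma}_*V(F).
\]

\begin{lemma}[Certifying a hidden component]\label{L:dual}
Let $\lambda$ be a signed measure on $X$ and let $\Phi$ be a bounded function on $\Omega$. Suppose that $\Gamma=\lambda-\Phi\,dx$ annihilates affine functions. Then every $z\in\RR_\delta(F|_X)$ satisfies
\[
\ip{\Phi,z}\geq\ip{\Phi,F}+\ip{\Gamma,F}-(1+\delta)\norm{\Gamma}_*V(F).
\]
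\end{lemma}
\begin{proof}
Since $\ip{\lambda,z}=\ip{\lambda,F}$, we have $\ip{\Phi,z}=\ip{\Phi,F}+\ip{\Gamma,F}-\ip{\Gamma,z}$. By \eqref{E:cost}, $V(z)\leq(1+\delta)V(F)$.
\end{proof}

We thus want $\norm{\Gamma}_*\approx1$ and $\ip{\Gamma,F}\approx V(F)$. In each direction, $\ip{\Gamma,\sigma_{\omega,t}}$ should then be close to the sign of the curvature of $F$. The next lemma gives a curvature $U$ and an approximate sign $W$ whose means can be prescribed independently of each other.

\begin{lemma}[Skewed oscillations]\label{L:skew}
Let $K_Q(\gamma)=\sum_{|q|<Q}(1-|q|/Q)\e(q\gamma)$ be the Fej\'er kernel. For real numbers $|a|\leq1/4$ and $|b|\leq B$, define
\begin{align*}
W(\gamma;a)&=\cos2\pi\gamma+a(1-\cos4\pi\gamma),\\
U(\gamma;b,B)&=\tfrac12(B+b)K_Q(\gamma)-\tfrac12(B-b)K_Q(\gamma+\tfrac12).
\end{align*}
These functions have means $a$ and $b$, and
\[
|W|\leq1,\qquad|U|\leq QB,\qquad|U|-WU\leq4B/Q.
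\]
The bound $|W|\leq1$ persists if the term $\cos2\pi\gamma$ is multiplied by a number in $[0,1]$.
\end{lemma}
\begin{proof}
With $c=\cos2\pi\gamma$ we have $W=c+2a(1-c^2)$, and $|c|+(1-c^2)/2\leq1$. Moreover, $1-W\leq4\sin^2\pi\gamma$ and $1+W\leq4\cos^2\pi\gamma$. The claims follow from $0\leq K_Q\leq Q$ and $K_Q(\gamma)\sin^2\pi\gamma\leq1/Q$.
\end{proof}

\subsection{Hiding a Spike: Proof of (2a)}\label{S:spike}
Translate $\Omega$ by a lattice vector so that it contains the ball $|x|\leq m/3$. Write $x=(x',x_d)$, and for $u\in\R^{d-1}$ put
\[
\ell_u(x)=x_d+u\cdot x',\qquad\ip{u}=(1+|u|^2)^{1/2}.
\]
Fix a real Schwartz function $g_0\neq0$ with Fourier support in $|\xi|\leq1/10$. The function we will hide is
\[
g(x)=\sin(2\pi x_d)\,g_0(x),
\]
which vanishes on $\Z^d$. Define functions of one variable by $\hat G_u(s)=|s|^{d-1}\hat g(su,s)$ and $\hat a_u(s)=c\,\hat g(su,s)$. They are real Schwartz functions, depend smoothly on $u$, vanish for $|u|\geq1/2$, and have spectrum within $1/10$ of $\pm1$. By Fourier inversion,
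\[
g=\int G_u\circ\ell_u\,du,\qquad a_u(t)=c\int g(x',t-u\cdot x')dx'.
\]
Choose the constant $c>0$ so that $|a_u|\leq1/4$ everywhere. Let $\chi$ be a smooth cutoff at scale $m$, equal to $1$ for $|x|\leq m/5$ and to $0$ for $|x|\geq m/4$. Put
\[
\Phi=-c\,\partial_d^2(\chi g),\qquad\Delta=c\norm{\partial_dg}_{L^2(\R^d)}^2>0.
\]
Then $\ip{\Phi,g}=\Delta+o(1)$, and all $L^q$ norms of $\Phi$ are $O(1)$.

Fix a function $B$ with spectrum in $[-1,1]$ such that $\sup_u|G_u''(t)|\leq B(t)\lesssim(1+t^2)^{-1}$. One may take the convolution of $(1+t^2)^{-1}$ with a nonnegative band-limited Schwartz function. Next fix an integer $Q$, and then a Schwartz function $0\leq E\leq1$ with spectrum in $[-1/10,1/10]$, so that
\begin{equation}\label{E:QE}
2^{d+1}\int\big(4/Q+Q(1-E(t))\big)B(t)\,dt\leq\Delta/2.
\end{equation}
This is possible by dilating a fixed $E$ with $E(0)=1$.

Choose $r\in\frac13+\Z$ with $r=m^{1/(d+3)-\varepsilon}+O(1)$, and set
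\[
R=rm^{-\varepsilon},\qquad N=(mR)^{d-1},\qquad\Theta=\big\{u\in(mR)^{-1}\Z^{d-1}:|u|\leq1\big\}.
\]
For small $\varepsilon$ we have $R\geq m^\varepsilon$, and
\begin{equation}\label{E:scale}
r^2N^{1/2}\asymp m^{d/2-(d+1)\varepsilon}.
\end{equation}
Let $\gamma_u$, $u\in\Theta$, be independent uniform phases in $[0,1]$. With $\phi_u=rt+\gamma_u$, define
\[
U_u(t)=U(\phi_u;G_u''(t),B(t)),\qquad W_u(t)=\ip uE(t)\cos2\pi\phi_u+a_u(t)(1-\cos4\pi\phi_u).
\]
Lemma \ref{L:skew}, applied with $a=a_u/\ip u$, gives
\begin{equation}\label{E:slack}
|W_u|\leq\ip u,\qquad\ip u|U_u|-W_uU_u\leq2\big(4/Q+Q(1-E)\big)B.
\end{equation}
The function $U_u-G_u''$ has spectrum in $r/2\leq|s|\leq2Qr$. Let $J_u$ be its convolution with $r^{-1}k(rt)$, where $k$ is a fixed real Schwartz function with $\hat k(s)=-(2\pi s)^{-2}$ for $1/2\leq|s|\leq2Q$. Then
\[
J_u''=U_u-G_u'',\qquad\mathbb E J_u(t)=0,\qquad|J_u(t)|\lesssim r^{-2}(1+t^2)^{-1}.
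\]
Our competitor in Lemma \ref{L:dual} is, up to a small correction,
\[
F=\frac1N\sum_{u\in\Theta}(G_u+J_u)\circ\ell_u,\qquad V(F)\leq V_0:=\frac1N\sum_{u\in\Theta}\ip u\int|U_u|\lesssim1.
\]

\begin{lemma}[The labels are small]\label{L:labels}
With probability $1-o(1)$, for all $x\in\Omega$,
\[
|F(x)-g(x)|\lesssim m^{-d/2+(d+1)\varepsilon}(1+|x|)^{-1/2}\log m.
\]
\end{lemma}
\begin{proof}
For $x\in\Omega$, the $j$-th derivatives of $u\mapsto G_u(\ell_u(x))$ are $O(m^j)$. By Poisson summation, $N^{-1}\sum_uG_u(\ell_u(x))=g(x)+O(R^{-j})$ for every $j$. Next,
\begin{equation}\label{E:count}
\sum_{u\in\Theta}(1+\ell_u(x)^2)^{-2}\lesssim N/(1+|x|).
\end{equation}
Indeed, if $|x'|\leq|x_d|/2$ then $|\ell_u(x)|\gtrsim|x|$. Otherwise we sum first over a coordinate $u_i$ with $|x_i|\gtrsim|x|$, along which $\ell_u(x)$ moves in steps $|x_i|/(mR)\leq1$. Hoeffding's inequality, \eqref{E:count} and \eqref{E:scale} now bound $N^{-1}\sum_uJ_u(\ell_u(x))$ as claimed, with negligible failure probability. A net of $m^{O(1)}$ points makes the bound uniform in $x$.
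\end{proof}

We next build the certificate. For $r_0\in\{\pm r,\pm2r\}$ and $\nu\in\Z$, write $n=n(r_0,\nu)=1+|\nu-r_0|$. Call $u\in\Theta$ \emph{good} if
\begin{equation}\label{E:good}
\dist(\nu u,\Z^{d-1})\geq m^{-\varepsilon}/n\qquad\text{whenever }\nu\neq0\text{ and }n\leq m^{1/2}.
\end{equation}
For each such pair $(r_0,\nu)$, the number $\nu u_1$ moves in steps $|\nu|/(mR)\lesssim m^{-\varepsilon}/n$. Hence \eqref{E:good} fails for $O(Nm^{-\varepsilon}/n)$ values of $u$. Summing over pairs, all but $o(N)$ elements of $\Theta$ are good.

\begin{proposition}[A certificate for the spike]\label{P:spike}
With probability $1-o(1)$ there is a measure $\lambda$ on $X$ such that $\Gamma=\lambda-\Phi\,dx$ annihilates affine functions, $\norm{\Gamma}_*\leq1+o(1)$, and
\[
\ip{\Gamma,[\ell_u-t]_+}=W_u(t)+o(1)
\]
uniformly over good $u\in\Theta$ and $t\in\R$.
\end{proposition}
\begin{proof}
Let $H(t)=[1-|t|]_+$, so that $\hat H(s)=\sin^2(\pi s)/(\pi s)^2$. The spectrum of $W_u-a_u$ lies within $1/10$ of the points $\pm r$ and $\pm2r\pm1$. Since $r\in\frac13+\Z$, we have $\hat H\asymp r^{-2}$ there. Thus there is a Schwartz function $h_u$ with the same spectrum such that $H*h_u=W_u-a_u$. It has mean zero over $\gamma_u$, and $\hat h_u$ and each of its derivatives is $O(r^2)$.

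Let $\rho(x')=m^{1-d}\rho_0(x'/m)$, where $\rho_0$ is a smooth probability density supported in $|x'|\leq1/20$. With $D^2$ the centered second difference of unit step in $x_d$, define
\[
\lambda(\{x\})=D^2\Big(\chi\sum_{u\text{ good}}\rho\cdot(h_u\circ\ell_u)\Big)(x),\qquad x\in\Z^d.
\]
Then $\Gamma$ annihilates affine functions and all neurons with $\omega_d=0$. Every other neuron equals $[\ell_v-t]_+/\ip v$, for some $v$ and $t$, up to an affine function. We have $D^2[\ell_v-t]_+=H(\ell_v-t)$, and removing $\chi$ from $\lambda$ and $\Phi$ causes a negligible error. Summation by parts and Poisson summation therefore give, up to a negligible error,
\begin{equation}\label{E:poisson}
\ip{\Gamma,[\ell_v-t]_+}=a_v(t)+\sum_{u\text{ good}}\ \sum_{(k,\nu)\in\Z^{d-1}\times\Z}\int\hat H(s)\e(st)\,\hat h_u(s+\nu)\,\hat\rho\big(s(v-u)+k-\nu u\big)ds.
\end{equation}

\emph{The terms with $(k,\nu)=0$.} Such a term equals
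\[
\int\rho(x')(W_u-a_u)\big(t+(u-v)\cdot x'\big)dx'.
\]
Its frequencies satisfy $|s|\gtrsim r$, so by the decay of $\hat\rho$ it is negligible unless $|u-v|<1/(2mR)$. At most one $u$ satisfies this. For that $u$ we have $a_u(t+(u-v)\cdot x')=a_v(t)+o(1)$ on the support of $\rho$. Hence $a_v(t)$ plus all these terms is, up to $o(1)$, either $a_v(t)$ or an average of values of $W_u$. In both cases it is at most $\ip v+o(1)$ in absolute value. When $v=u$ is good, it equals $W_u(t)+o(1)$.

\emph{The terms with $(k,\nu)\neq0$.} Fix $(v,t)$ and let $A_u$ be the sum of these terms for a given $u$. Put $\beta=m^{\varepsilon-1}$. Let $\mu_{r_0,\nu}(u)$ be the measure of the set of $s$ with $|s+\nu-r_0|\leq2$ for which
\begin{equation}\label{E:hit}
|s(v-u)+k-\nu u|\leq\beta\qquad\text{for some }k\text{ with }(k,\nu)\neq0.
\end{equation}
For these $s$ we have $1+|s|\asymp n$. So, up to a negligible error and for every value of the phase,
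\[
|A_u|\lesssim\bar A_u:=r^2\sum_{r_0,\nu}n^{-2}\mu_{r_0,\nu}(u).
\]
We claim that
\begin{equation}\label{E:mu}
\sum_{u\in\Theta}\mu_{r_0,\nu}(u)\lesssim r^{d-1},\qquad\max_{u\text{ good}}\mu_{r_0,\nu}(u)\lesssim\min\{1,m^{2\varepsilon-1}n^2\}.
\end{equation}
For fixed $s$, the points $(s+\nu)u$ form a lattice of spacing comparable to $\beta$ in a ball of radius $O(r)$. Condition \eqref{E:hit} puts them within $\beta$ of $sv+\Z^{d-1}$, which happens for $O(r^{d-1})$ of them. This proves the first bound.

For the second we may assume $n\leq m^{1/2}$. If \eqref{E:hit} holds for some $s$, then $|k-\nu u|\geq m^{-\varepsilon}/n\geq2\beta$, by \eqref{E:good} when $\nu\neq0$ and trivially when $\nu=0$. Hence $|v-u|\gtrsim m^{-\varepsilon}n^{-2}$. A point moving in a straight line at speed $|v-u|$ for a bounded time spends time $O(\beta+\beta/|v-u|)$ within $\beta$ of the integer lattice. This proves \eqref{E:mu}.

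Minkowski's inequality now gives
\[
\Big(\sum_{u\text{ good}}\bar A_u^2\Big)^{1/2}\lesssim r^{\frac{d+3}2}\sum_{n\geq1}n^{-2}\min\{1,m^{\varepsilon-1/2}n\}\lesssim r^{\frac{d+3}2}m^{\varepsilon-1/2}\log m\lesssim m^{-3\varepsilon/2}\log m.
\]
The $A_u$ are independent and centered. By Hoeffding's inequality, $|\sum_uA_u|\leq m^{-\varepsilon}$ except with negligible probability. Finally, $\ip{\Gamma,\sigma_{\omega,t}}$ and $W_u(t)$ are $m^{O(1)}$-Lipschitz and are negligible for $|t|>m$. It is therefore enough to verify the conclusions at $m^{O(1)}$ neurons, which we do by a union bound.
\end{proof}

We can now prove (2a). Fix phases for which Lemma \ref{L:labels} and Proposition \ref{P:spike} both hold. By \eqref{E:ridge}, \eqref{E:slack}, \eqref{E:QE} and $|\Theta|\leq2^dN$,
\begin{equation}\label{E:gap}
\ip{\Gamma,F}\geq V_0-\Delta/2-o(1),\qquad\ip{\Phi,F}=\Delta+o(1).
\end{equation}
The values of $F$ on $X$ are largest near the origin, and we remove them there. Put
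\[
F_0=\sum_{x\in X,\ |x|\leq m^{1-8\varepsilon}}F(x)\varphi(\cdot-x).
\]
Since $g=0$ on $X$, Lemma \ref{L:labels} gives $\norm{F_0}_\infty=o(1)$. Together with the dilated form of Proposition \ref{P:upper}(b), it also gives
\[
V(F_0)\lesssim m^{1/2}\cdot m^{-d/2+(d+1)\varepsilon}\,m^{(1-8\varepsilon)(d-1)/2}\log m=m^{(5-3d)\varepsilon}\log m=o(1).
\]
The labels $y=(F-F_0)|_X$ satisfy $\max|y|\leq m^{-(d+1)/2+O(\varepsilon)}$. For a small constant $\delta$, Lemma \ref{L:dual} applied to $F-F_0$ shows that every $z\in\RR_\delta(y)$ has $\ip{\Phi,z}\geq\Delta/4$. By H\"older's inequality, $\norm{z}_{L^p(\Omega)}\gtrsim1$. Rescaling the labels and the cube proves (2a).

\subsection{Hiding a Plane Wave: Proof of (2b)}\label{S:tree}
Applying Lemma \ref{L:skew} to a plane wave produces faster waves in the same direction. On the lattice, each of these agrees with a slow wave in a new direction. We cancel it with that slow wave, apply the lemma again, and repeat. Each round will multiply the number of waves by about $L$ and divide their amplitudes by about $L$. The total penalty thus keeps its order of magnitude, while the labels shrink by a factor $L^{1/2}$. We can continue until almost all of the $m^{d-1}$ distinguishable directions are in use.

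\begin{lemma}[One round]\label{L:round}
For every $\eta>0$ there is an integer $Q$ with the following property. For every integer $L\geq1$ and all $a,b\in\mathbb C$ with $|a|\leq1/4$, there are trigonometric polynomials
\begin{align*}
W&=\re(a\,\e(\alpha))+\sum\re\big(W_{qlj}\,\e(j\alpha+q\gamma+l\psi)\big),\\
U&=\re(b\,\e(\alpha))+\sum\re\big(U_{qlj}\,\e(j\alpha+q\gamma+l\psi)\big),
\end{align*}
with sums over $1\leq q\leq Q$, $|l|\leq QL$ and $|j|\leq1$, such that
\[
|W|\leq1,\quad|U|\leq Q|b|,\quad|U|-WU\leq\eta|b|,\quad|W_{qlj}|\leq QL^{-1/2},\quad|U_{qlj}|\leq Q|b|L^{-1/2}.
\]
Moreover, $W_{qlj}=0$ unless $(q,j)\in\{(1,0),(2,1),(2,-1)\}$.
\end{lemma}
\begin{proof}
Use Lemma \ref{L:skew} with a Fej\'er kernel of order $Q'\geq8/\eta$, with means $\re(a\,\e(\alpha))$ and $\re(b\,\e(\alpha))$, and with $B=|b|$. Replace $\gamma$ by $\gamma+L\psi^2$ for $|\psi|\leq1/2$ and extend periodically. The Fourier coefficients of $\e(qL\psi^2)$, $q\geq1$, are $O(L^{-1/2})$ by van der Corput's lemma. Now convolve in $\psi$ with a Jackson kernel of degree comparable to, and at most, $QL$. This kernel is a probability density, so the uniform bounds and the coefficient bounds persist. Before smoothing, $W$ and $U/|b|$ are $O_{Q'}(L)$-Lipschitz in $\psi$, so they change by $O_{Q'}(1/Q)$. Take $Q$ large.
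\end{proof}

Let $\one=(1,\ldots,1)$ and set
\[
r=m^\varepsilon,\qquad L=\lceil r^4\rceil,\qquad K=r^{4d+2},\qquad\beta=r/m,\qquad D=\Big\lfloor\frac{d-1}{4\varepsilon}\Big\rfloor-C_0,
\]
where $C_0$ is a large integer depending only on $d$. For $0\leq i<D$ we will later choose constants $\eta_i,\kappa_i>0$, and we let $Q_i$ be given by Lemma \ref{L:round} for $\eta_i$.

Consider the tree of depth $D$ with root $o$ in which a node $v$ of depth $i<D$ has one child $w$ for each triple $(q,l,j)$ in Lemma \ref{L:round} with $Q=Q_i$. Call $w$ \emph{active} if $(q,j)\in\{(1,0),(2,\pm1)\}$. The number of nodes is
\begin{equation}\label{E:nodes}
O(L^D)=O(m^{d-1}r^{-4C_0}).
\end{equation}
We attach a random frequency $\xi_v\in\R^d$ to each node. All of the following choices are independent. Let $\xi_o=\one+\xi_*$, with $\xi_*$ uniform in $[\frac1{100d},\frac1{50d}]^d$. For $v$ of depth $i<D$, let $\tau_v$ be uniform in $[\kappa_ir,2\kappa_ir]$ and let $\tau_v'$ be uniform in $[0,1/(rL)]$. For the child $w$ of $v$ with index $(q,l,j)$, put
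\[
s_w=j+q\tau_v+l\tau_v',\qquad\xi_w=s_w\xi_v-k_w,
\]
where $k_w$ is the element of $\one+q\Z^d$ for which $\xi_w\in[q,2q)^d$. Thus the waves of frequencies $s_w\xi_v$ and $\xi_w$ agree on $\Z^d$. For large $m$ we have $k_w\neq0$.

A \emph{mark} of $w$ is a pair $(w,\zeta)$ with $\zeta=s_w\xi_v-k$ and $k\in\Z^d\setminus\{0\}$, where we require $k=k_w$ if $w$ is not active. The root has the single mark $(o,\xi_o)$. For every mark other than that of the root,
\begin{equation}\label{E:prim}
\text{the entries of }(q,l,j,k)\in\Z^{d+3}\text{ have no common factor.}
\end{equation}
A mark is \emph{short} if $0<|\zeta|\leq K$. Two distinct short marks \emph{collide} if the lines they span make an angle at most $r^2/m$. A node is \emph{regular} if its depth is less than $d$, or if the frequencies of its $d$ nearest strict ancestors have determinant at least $1/r$ in absolute value. It is \emph{isolated} if it is regular and none of its marks collides with a mark of any regular node, itself included. Finally, a node $v$ of depth $i<D$ is \emph{fertile} if all its children are isolated and
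\begin{equation}\label{E:sine}
|\sin(\pi\,\xi_w\cdot\one)|\geq\eta_i\qquad\text{for every active child }w.
\end{equation}

\begin{proposition}[The frequencies are well spread]\label{P:freq}
Fix the constants $\eta_i,\kappa_i$ and let $m\to\infty$.
\begin{itemize}
\item[(a)] The root is isolated with probability $1-o(1)$. Each node of depth $i<D$ is fertile with probability at least $1-3\eta_i-o(1)$, uniformly over nodes.
\item[(b)] With probability $1-o(1)$, uniformly over lines through the origin,
\[
\sum|\zeta|^{-2}\lesssim1/r,
\]
where the sum is over regular $w$ and over $\zeta\in\xi_w+\Z^d$ with $|\zeta|>K$ lying within $\beta$ of the line.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{Regularity.} Condition on all the $\tau_v,\tau_v'$. The map $\xi_v\mapsto\xi_w$ is a dilation by $s_w\asymp r$ on each cell of a partition into cubes of side $O(1/r)$. Apart from boundary cells, of total volume $O(1/r)$, each cell is mapped onto $[q,2q)^d$. It follows that every $\xi_v$ has a bounded conditional density. In particular,
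\begin{equation}\label{E:tube}
\mathbb P\big(\xi_v\text{ is within }t\text{ of a given line}~\big|~\tau,\tau'\big)\lesssim t.
\end{equation}
Given a sequence of full cells along a path, the last frequency is exactly uniform and the earlier ones are determined up to $O(1/r)$. By induction, the frequencies along a path are asymptotically independent and uniform in their cubes. The limiting law of their determinant has no atom at zero. So each node is regular with probability $1-o(1)$. Note that siblings are either all regular or all irregular.

\emph{A conditional density bound.} Let $u_0,\ldots,u_d=w$ be a descending path. Condition on all the random choices except $\tau_{u_0},\ldots,\tau_{u_{d-1}}$. This fixes the frequency of every node that is not a strict descendant of $u_0$. We claim that, conditionally, for every measurable $S\subset\R^d$,
\begin{equation}\label{E:spread}
\mathbb P(w\text{ is regular and }\xi_w\in S)\lesssim r^{O(1)}\mathrm{vol}(S).
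\end{equation}
Indeed, $s_{u_1},\ldots,s_{u_d}$ are independent with bounded densities. The vectors $k_{u_1},\ldots,k_{u_d}$ take $r^{O(1)}$ possible values. For each choice of them, writing $\Pi_i=s_{u_i}\cdots s_{u_d}$, we have
\[
\xi_w=\Pi_1\xi_{u_0}-\Pi_2k_{u_1}-\cdots-\Pi_dk_{u_{d-1}}-k_{u_d}.
\]
The map $(s_{u_i})\mapsto(\Pi_i)$ is injective with Jacobian at least $1$. The affine map $(\Pi_i)\mapsto\xi_w$ has determinant
\[
\pm\det(\xi_{u_0},k_{u_1},\ldots,k_{u_{d-1}})=\pm\det(\xi_{u_0},\ldots,\xi_{u_{d-1}}),
\]
which is at least $1/r$ in absolute value if $w$ is regular. This proves \eqref{E:spread}.

\emph{Collisions of distant nodes.} Consider two nodes $w,w'$, labeled so that $w$ is at least as deep as $w'$. Call them distant if $w$ has a $d$-th ancestor and $w'$ is not a strict descendant of it. In that case $\xi_{w'}$ is fixed by the conditioning in \eqref{E:spread}. A collision puts $\xi_w$ in one of $O(K^{2d})$ tubes of radius $Kr^2/m$. So the probability that both nodes are regular and have colliding marks is $O(r^{O(1)}m^{1-d})$. By \eqref{E:nodes}, the sum of these probabilities over all distant pairs containing a given node is $o(1/L)$ if $C_0$ is large.

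\emph{Collisions of other nodes.} A given node belongs to $O(L^d)$ other pairs, including the pair with $w=w'$. We show that each pair has colliding marks with probability $O(r^{O(1)}m^{-1/4})$. We may assume that $w$ has a parent $v$. At the cost of a factor $r^{O(1)}$, we may also fix the integer vectors that define the two marks $\zeta=s_w\xi_v-k$ and $\zeta'$.

Suppose first that $w'$ is not a child of $v$. Then $\zeta'$ and $\xi_v$ do not depend on $\tau_v$. By \eqref{E:tube}, $|\xi_v\wedge k|\geq m^{-1/4}$ except with probability $O(m^{-1/4})$. As $\tau_v$ varies, $\zeta$ then moves along a line that misses the origin. While $|\zeta|\leq K$, its direction turns monotonically at speed at least $m^{-1/4}K^{-2}$. So a collision has conditional probability $O(r^{O(1)}m^{-3/4})$.

Suppose next that $w'$ is a child of $v$ and that $\zeta'=s_{w'}\xi_v-k'$. The vector
\[
h=s_{w'}\zeta-s_w\zeta'=s_wk'-s_{w'}k
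\]
is an affine function of $(\tau_v,\tau_v')$ with integer coefficients. If it vanished identically, then $(q,l,j,k)$ and $(q',l',j',k')$ would be positive multiples of each other, and by \eqref{E:prim} the two marks would be the same. Hence $|h|\geq m^{-1/4}$ except with probability $O(rLm^{-1/4})$. Since $|\zeta\wedge h|=s_w|\zeta\wedge\zeta'|$, a collision then puts $\zeta$ within $r^{O(1)}m^{-3/4}$ of the line $\R h$. By \eqref{E:tube} this has probability $O(r^{O(1)}m^{-3/4})$.

For small $\varepsilon$, these estimates show that the root, or all $O(L)$ children of a given node, are isolated with probability $1-o(1)$. It remains to check \eqref{E:sine}. Modulo $1$ we have
\[
\xi_w\cdot\one\equiv(j+q\tau_v)\,\xi_v\cdot\one+O(1/r).
\]
Given $\xi_v$, the main term is asymptotically uniform modulo $1$, and there are only three active values of $(q,j)$. So \eqref{E:sine} fails with probability at most $3\eta_i+o(1)$. This proves (a).

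\emph{Proof of (b).} Fix a segment of unit length in $\R^d$. Say that $w$ hits it if $w$ is regular and some point of $\xi_w+\Z^d$ lies within $2\beta$ of it. Group the nodes of depth $i\geq d$ by their ancestor at depth $i-d$. Each group has $O(L^d)$ members. The groups are independent given $\xi_o$ and the choices made at depths less than $i-d$. By \eqref{E:spread} and \eqref{E:nodes}, the conditional expected number of groups containing a hit is at most $1$ if $C_0$ is large. So the probability that $\lceil r\rceil$ groups do so is at most $1/\lceil r\rceil!$, which is negligible. There are also only $O(L^d)$ nodes of depth less than $d$.

Take a union bound over depths and over a net of $m^{O(1)}$ segments modulo $\Z^d$. With probability $1-o(1)$, every unit segment then has $O(rL^d)$ pairs $(w,\zeta)$ within distance $\beta$. Summing over unit segments along a line bounds the sum in (b) by $O(rL^d/K)=O(1/r)$.
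\end{proof}

We now assign amplitudes. Let $\mT$ be the set of nodes all of whose strict ancestors are fertile, and put
\[
P(\zeta)=4\pi^2|\zeta|\,|\zeta\cdot\one|.
\]
Start from $a_o=-1/4$ and $b_o=1$. For a fertile $v\in\mT$ of depth $i$, apply Lemma \ref{L:round} to $\eta_i,a_v,b_v$ and substitute $(\alpha,\gamma,\psi)=(t,\tau_vt+\gamma_v,\tau_v't)$. Here $\gamma_v=0$ unless $i=D-1$, and the remaining phases $\gamma_v$ will be chosen below. This gives
\[
W_v(t)=\re(a_v\e(t))+\sum_w\re(W^w\e(s_wt)),\qquad U_v(t)=\re(b_v\e(t))+\sum_w\re(U^w\e(s_wt)),
\]
with sums over the children of $v$. For all other $v\in\mT$, define $W_v$ and $U_v$ by the first terms alone. For a child $w$ of a fertile $v\in\mT$, set
\[
a_w=W^w\frac{P(s_w\xi_v)}{P(\xi_w)},\qquad b_w=-U^w\frac{P(\xi_w)}{P(s_w\xi_v)}.
\]
Note that $a_w=0$ if $w$ is not active. For the root and for active $w\in\mT$, also set
\[
c_w=\frac{a_wP(\xi_w)}{4\sin^2(\pi\,\xi_w\cdot\one)}.
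\]

The constants are chosen one level at a time. Suppose we have a deterministic bound $|b_v|\leq\bar b_i\asymp L^{-i}$ at depth $i$, starting with $\bar b_0=1$. Then $\bar b_i$ times the number of nodes of depth $i$ is at most a constant $M_i$ that depends only on earlier levels. Put
\[
\eta=10^{-3},\qquad\eta_i=\eta/(DM_i).
\]
This determines $Q_i$. An active child has $s_w\leq5\kappa_ir$ and $|W^w|\leq Q_ir^{-2}$. By \eqref{E:sine}, we can therefore choose $\kappa_i$ so small that
\begin{equation}\label{E:c}
|c_w|\leq\frac1{4\sqrt d}\qquad\text{for all active }w\in\mT\text{ of depth }i+1.
\end{equation}
Since $4\sin^2(\pi\zeta\cdot\one)\leq\sqrt d\,P(\zeta)$, this gives $|a_w|\leq1/4$, as the next round requires. Also $|b_w|\lesssim L^{-1/2}r^{-2}|b_v|\lesssim\bar b_i/L$, which defines $\bar b_{i+1}$.

By Proposition \ref{P:freq} and Markov's inequality, we may fix frequencies for which the root is isolated, Proposition \ref{P:freq}(b) holds, and
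\begin{equation}\label{E:prune}
\sum_{i<D}\bar b_i\cdot\#\{\text{nodes of depth }i\text{ that are not fertile}\}\leq4\eta.
\end{equation}
Every node of $\mT$ is then isolated.

For $v\in\mT$ of depth less than $D$, let $F_v(x)$ be obtained from $U_v$ by replacing each term $\re(A\,\e(st))$ with $-\re(A\,\e(s\xi_v\cdot x))/P(s\xi_v)$. Then $F_v=G(\xi_v\cdot x)$ with $G''=U_v/(|\xi_v|\,\xi_v\cdot\one)$. Write $\omega_v=\xi_v/|\xi_v|$, and let $\avg$ denote the average over $0\leq t\leq m\,\xi_v\cdot\one$. By \eqref{E:ridge}, for any $\Gamma$ that annihilates affine functions,
\begin{equation}\label{E:Fv}
V(F_v)\leq m\avg|U_v|,\qquad\ip{\Gamma,F_v}=m\avg\big(U_v(t)\ip{\Gamma,\sigma_{\omega_v,t/|\xi_v|}}\big).
\end{equation}
Our competitor is
\[
F=F_*+\sum_vF_v,\qquad F_*(x)=\cos(2\pi\xi_*\cdot x)/P(\xi_o).
\]
Since $V(F_*)\leq mP(\xi_*)/P(\xi_o)\leq10^{-4}m$, we have
\[
V(F)\leq V_0:=10^{-4}m+m\sum_v\avg|U_v|\lesssim m.
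\]

\begin{lemma}[The labels are small]\label{L:labels2}
The phases $\gamma_v$ can be chosen so that $\max_X|F|\leq m^{-(d-1)/2+O(\varepsilon)}$.
\end{lemma}
\begin{proof}
On $\Z^d$, the function $F_*$ cancels the first term of $F_o$. Likewise, the first term of $F_w$ cancels the term indexed by $w$ in the function of its parent. Only the leaves survive:
\[
F(x)=\sum_{w\in\mT\text{ of depth }D}\re(b_w\e(\xi_w\cdot x))/P(\xi_w),\qquad x\in X.
\]
Choose the $\gamma_v$ at depth $D-1$ independently and uniformly. The $O(L^{D-1})$ groups of siblings in this sum are then independent, centered, and of size $O(L^{1-D})$. By Hoeffding's inequality and a union bound, $\max_X|F|\lesssim L^{-(D-1)/2}\log m$ with positive probability. Now use the definition of $D$.
\end{proof}

It remains to build the certificate. We need a weight whose integrals over almost all the relevant hyperplanes are equal, and we obtain it from a thin tube around the diagonal of the cube. Fix a constant $\eta'>0$ with $4\eta'\sum_iQ_iM_i\leq\eta/2$. For $x'\in\R^{d-1}\times\{0\}$ and $t\in\R$, put $\rho_0(x'+t\one)=\rho_1(x')\chi(t)$. Here $\chi\in C_c^\infty(0,1)$ takes values in $[0,1]$ and equals $1$ on $[\eta'/2,1-\eta'/2]$. The function $\rho_1$ is a smooth probability density supported in $|x'|\leq\eta'/2$, with support so small that $\rho_0\in C_c^\infty((0,1)^d)$. Let $\rho(x)=m^{1-d}\rho_0(x/m)$. Writing $\mR f(\omega,t)$ for the integral of $f$ over the hyperplane $\omega\cdot x=t$, we have
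\[
|\omega\cdot\one|\,\mR\rho(\omega,t)=\int\rho_1(x')\,\chi\Big(\frac{t/m-\omega\cdot x'}{\omega\cdot\one}\Big)dx'.
\]
Hence
\begin{equation}\label{E:radon}
|\omega\cdot\one|\,\mR\rho(\omega,t)\leq1,
\end{equation}
with equality if $\omega$ has positive entries and $t/(m\,\omega\cdot\one)\in[\eta',1-\eta']$.

Let $D_\one^2f(x)=f(x+\one)-2f(x)+f(x-\one)$, and define
\[
\lambda(\{x\})=D_\one^2\Big(\rho\sum_{w\in\mT\text{ active}}\re(c_w\e(\xi_w\cdot x))\Big)\quad(x\in\Z^d),\qquad\Phi=-D_\one^2\big(\rho\,\re(c_o\e(\xi_o\cdot x))\big).
\]
For large $m$, the measure $\Gamma=\lambda-\Phi\,dx$ is supported in $\Omega$ and annihilates affine functions.

\begin{proposition}[A certificate for the tree]\label{P:tree}
We have $\norm{\Gamma}_*\leq1+o(1)$. Moreover, uniformly over $v\in\mT$,
\[
\ip{\Gamma,\sigma_{\omega_v,t/|\xi_v|}}=W_v(t)+o(1)\qquad\text{for }t/(m\,\xi_v\cdot\one)\in[\eta',1-\eta'].
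\]
\end{proposition}
\begin{proof}
The function $D_\one^2\sigma_{\omega,t}$ is a hat function of $\omega\cdot x-t$, of height and half-width $|\omega\cdot\one|$. The Fourier transform of this hat is $M(s\omega)$, where
\[
M(\zeta)=\frac{\sin^2(\pi\,\zeta\cdot\one)}{\pi^2|\zeta|^2}.
\]
Summation by parts and Poisson summation give
\[
\ip{\Gamma,\sigma_{\omega,t}}=\re\sum_{(w,\zeta)}c_w\int M(s\omega)\e(st)\hat\rho(s\omega-\zeta)ds.
\]
The sum runs over $(o,\xi_o)$ and over all $(w,\zeta)$ with $w\in\mT$ active and $\zeta\in\xi_w+\Z^d$.

Since $\hat\rho(\xi)=m\hat\rho_0(m\xi)$ and $\int M(s\omega)ds\leq\sqrt d$, the total contribution of the regions $|s\omega-\zeta|>\beta$ is negligible. Also $\int|\hat\rho(s\omega-\zeta)|ds\lesssim1$. By Proposition \ref{P:freq}(b), the pairs with $|\zeta|>K$ therefore contribute $o(1)$. Let $\mathcal S$ be the set of remaining pairs, namely those with $|\zeta|\leq K$ and $\dist(\zeta,\R\omega)\leq\beta$. By \eqref{E:sine}, each has $|\zeta\cdot\one|\gtrsim1$. So $|\zeta|\gtrsim1$, and $\R\zeta$ makes an angle $O(\beta)=o(r^2/m)$ with $\R\omega$.

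A pair in $\mathcal S$ is either a short mark, or has the form $(w,s_w\xi_v)$ and is parallel to the short mark $(v,\xi_v)$. No two short marks of nodes in $\mT$ collide. So if $\mathcal S$ is nonempty, one of the following holds:
\begin{itemize}
\item[(i)] $\mathcal S$ consists of a single mark $(w,\zeta)$ with $\zeta\neq\xi_w$;
\item[(ii)] for some $v\in\mT$, every pair in $\mathcal S$ is $(v,\xi_v)$ or is $(w,s_w\xi_v)$ for a child $w$ of $v$.
\end{itemize}
In particular $|\mathcal S|\lesssim L$. Replacing $M(s\omega)$ by $M(\zeta)$ costs $O(\beta)$ per pair, so
\[
\ip{\Gamma,\sigma_{\omega,t}}=\mR\Big[\rho\sum_{(w,\zeta)\in\mathcal S}\re\big(c_wM(\zeta)\e(\zeta\cdot x)\big)\Big](\omega,t)+o(1).
\]
In case (i), $|\zeta\cdot\one|/|\zeta|\gtrsim1/K\gg\beta$, and so $M(\zeta)\leq(1+o(1))|\omega\cdot\one|^2$. By \eqref{E:c} and \eqref{E:radon}, the right hand side is at most $1/4+o(1)$ in absolute value.

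In case (ii), we may add to $\mathcal S$ the other pairs of the sum that have the form described in (ii), since their contribution is negligible. By the definition of $c_w$, the coefficient $c_wM(\zeta)$ equals $(\omega_v\cdot\one)a_v$ for the pair $(v,\xi_v)$ and $(\omega_v\cdot\one)W^w$ for the pair $(w,s_w\xi_v)$. Thus
\begin{equation}\label{E:family}
\ip{\Gamma,\sigma_{\omega,t}}=(\omega_v\cdot\one)\,\mR\big[\rho\,W_v(\xi_v\cdot x)\big](\omega,t)+o(1).
\end{equation}
Since $|W_v|\leq1$ and $\omega=\pm\omega_v+O(\beta)$, inequality \eqref{E:radon} bounds this by $1+o(1)$. Finally, if $\omega=\omega_v$, then $\mathcal S$ is as in (ii) for this $v$, because $v$ is isolated. So \eqref{E:family} applies, and the equality case of \eqref{E:radon} gives the second claim.
\end{proof}

We can now prove (2b). Let $v\in\mT$ have depth $i<D$. By \eqref{E:Fv}, Proposition \ref{P:tree} and Lemma \ref{L:round},
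\[
\avg|U_v|-\frac1m\ip{\Gamma,F_v}\leq
\begin{cases}(\eta_i+4\eta'Q_i+o(1))\,\bar b_i,&v\text{ fertile},\\(2+o(1))\,\bar b_i,&\text{otherwise}.\end{cases}
\]
Summing over $v$, using \eqref{E:prune}, and including $F_*$, we find
\[
V_0-\ip{\Gamma,F}\leq(10\eta+3\cdot10^{-4})m\leq m/90.
\]
Next, $F$ is a trigonometric sum whose amplitudes add up to $O(1)$. Since the root is isolated, every term other than the first term of $F_o$ has its frequency at distance at least $\beta$ from $\pm\xi_o$. Such terms pair negligibly with $\Phi$, and therefore
\[
\ip{\Phi,F}=-a_o\int\rho(x)\cos^2(2\pi\xi_o\cdot x)dx+o(1)=\frac18\int\rho+o(1)\geq\frac m9.
\]
For a small constant $\delta$, Lemma \ref{L:dual} now gives $\ip{\Phi,z}\geq m/20$ for every $z\in\RR_\delta(F|_X)$. Since $|\Phi|\lesssim m^{1-d}$, the average of $|z|$ over $\Omega$ is bounded below by a positive constant. Rescaling the labels by the bound in Lemma \ref{L:labels2} proves (2b) and completes the proof of Theorem \ref{T:main}.\qed

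\section{Proof of Proposition \ref{P:random}}
We use the notation of \S\ref{S:spike}, except that $n$ is now the number of inputs. Define $m$ by $n=m^{d-\varepsilon}$, and dilate so that $\Omega$ is a cube of side $m$ centered at the origin. Both \eqref{E:cost} and Lemma \ref{L:dual} hold for any finite set of inputs. Put
\[
\Psi=\partial_d^2\Big(\chi\sum_{u\in\Theta}\rho\cdot\big((W_u-a_u)\circ\ell_u\big)\Big).
\]
Up to a negligible error, $\ip{\Psi,[\ell_v-t]_+}$ is the sum over all $u\in\Theta$ of the terms with $(k,\nu)=0$ in \eqref{E:poisson}. Hence $(\Psi-\Phi)dx$ satisfies the estimates of Proposition \ref{P:spike}. By the argument of Lemma \ref{L:labels}, we may fix the phases so that, on $\Omega$,
\begin{align*}
|F-g|+r^{-1}|\nabla(F-g)|&\lesssim m^{-d/2+(d+1)\varepsilon}\log m,\\
|\Psi(x)|&\lesssim m^{1-d/2-(d+1)\varepsilon}(1+|x|)^{-1/2}\log m.
\end{align*}

We transfer $\Psi$ to the inputs. Let $\Lambda=m^\varepsilon$ and split the sample into two halves. With probability $1-o(1)$, near each point $\Lambda k$ of $\Lambda\Z^d$ with $|\Lambda k|\leq m/3$ the first half contains the vertices of a simplex of diameter and inradius comparable to $\Lambda$. Let $\pi_{k,x}$ be the signed measure on these vertices given by the barycentric coordinates of $x$. With $\sum_k\psi(\cdot-k)=1$ a smooth compactly supported partition of unity, put $\pi_x=\sum_k\psi(x/\Lambda-k)\pi_{k,x}$ for $x$ in the support of $\Psi$. The measure $\delta_x-\pi_x$ annihilates affine functions. Its pairing with $\sigma_{\omega,t}$ is $O(\Lambda)$, and vanishes unless $|\omega\cdot x-t|\lesssim\Lambda$. Define $\lambda$ to be $m^d$ times the average, over the second half of the sample, of
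\[
\Psi(x_i)(\delta_{x_i}-\pi_{x_i}).
\]
Given the first half, the mean of $\lambda$ is $\Psi\,dx-\int\Psi(x)\pi_x\,dx$. The second term is negligible, because the coefficients of $\pi_x$ are smooth at scale $\Lambda$, while $\Psi$ has frequencies $|\xi_d|\geq r/2$ up to a negligible error. The independent summands of $\ip{\lambda,\sigma_{\omega,t}}$ are $O(m^\varepsilon\Lambda\norm{\Psi}_\infty)=O(m^{-\varepsilon})$, and their total variance is at most a constant times
\[
m^\varepsilon\Lambda^2\int_{|\omega\cdot x-t|\lesssim\Lambda}\Psi^2\lesssim m^{4\varepsilon-2(d+1)\varepsilon}\log^2m\lesssim m^{-\varepsilon}.
\]
Bernstein's inequality and a net give $\norm{\lambda-\Psi\,dx}_*=o(1)$ with probability $1-o(1)$. So \eqref{E:gap} holds for $\Gamma=\lambda-\Phi\,dx$. By Lemma \ref{L:dual}, every ridgeless interpolant of $F$ on the sample has $\norm{z}_\infty\gtrsim1$.

Finally, with probability $1-o(1)$ no input lies in the ball $|x|\leq m^{\varepsilon/(2d)}$. Let $\chi_0$ be a smooth cutoff supported in this ball and equal to $1$ on the ball of half the radius. The target $f_*=F-\chi_0g$ has the same labels as $F$. Since $g$ is a Schwartz function, $\norm{f_*}_\infty=o(1)$ and $|\nabla f_*|\leq r\,m^{-d/2+O(\varepsilon)}$. Returning to the unit cube and normalizing the Lipschitz constant, we obtain
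\[
\norm{z-f_*}_{L^\infty}\geq m^{\frac d2-1-\frac1{d+3}-O(\varepsilon)}.
\]
This exceeds $n^c$ when $\varepsilon$ is small.\qed

\end{document}
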